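# On the Numerical Precision of GNN Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivatives of a message passing network with respect to node features were recently proposed as a substitute for node marking. In exact arithmetic, the resulting HOD-GNN architecture subsumes random walk structural encodings (RWSE) and approximates Subgraph GNNs. We determine how much precision this power requires. We consider single-node derivatives of sum-aggregation networks, and allow every derivative message a worst-case relative error of $2^{-p}$. On connected $n$-node graphs with a fixed degree bound $\Delta\ge 11$, we prove that $\Theta(mn)$ bits are necessary and sufficient for order-$m$ models to keep their exact separating power, for every $m\le 2^{cn}$. Node marking needs only a constant number of bits. Moreover, matching RWSE alone requires $p\log(2m)=\Omega(n)$. Both lower bounds hold for all depths, widths, weights and activations. At order $2^{Cn}$, the requirement falls to $O(\log n)$ bits.

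## 1 Introduction

Message Passing Neural Networks (MPNNs) cannot separate graphs that color refinement fails to separate. A common remedy is to mark one node at a time and process every marked copy of the graph, as Subgraph GNNs do [3, 17].

Eitan et al. [7] replace the mark by an infinitesimal perturbation. Their High-Order Derivative GNN (HOD-GNN) propagates the derivatives of a base MPNN and feeds them to a second network. They prove that high-order derivatives approximate marking on finite sets of graphs (their Theorem 4.1), and that first-order derivatives subsume RWSE (their Theorem 4.2). Both results assume exact arithmetic. The authors examine numerical stability experimentally, and leave the relation to oversquashing and oversmoothing for future work.

**Our approach.** We ask how much of this power survives rounding. A marked network can round its messages back to discrete values after every layer. Derivatives of a given order obey a linear recursion, and any nonlinear correction raises the order. We exploit this by building graphs in which all the evidence available at order $m$ must pass through sums that almost cancel. A tiny relative error makes the cancellation exact, for every network at once.

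**Our contributions.** In the worst-case error model of Section 3.2, and on connected graphs of bounded degree:

1. We determine the precision needed at each order $m\le 2^{cn}$, up to a constant factor.
2. We prove a trade-off between precision and order for matching RWSE.
3. We show that order $2^{Cn}$ allows $O(\log n)$ bits, so the first result cannot extend to all orders.

## 2 Preliminaries and Previous Work

**Notation.** A graph has node set $V$, adjacency matrix $A$ and node features $X$. Logarithms are binary. RWSE assigns to a node its random walk return probabilities.

**HOD-GNN.** A base MPNN computes
$$h_v^{(0)}=X_v,\qquad h_v^{(t)}=\varphi_t\Big(h_v^{(t-1)},\sum_{w\sim v}h_w^{(t-1)}\Big),\qquad h^{\rm out}=\psi\Big(\sum_v h_v^{(T)}\Big).\tag{1}$$
The entry $D[v,u]$ of its derivative tensor lists $\partial^\alpha h_v^{(T)}/\partial X_{u,j}^\alpha$ for all $j$ and $1\le\alpha\le m$. We call $u$ the *source*. The tensor $D^{\rm out}[u]$ is defined likewise from $h^{\rm out}$.

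A *model of order $m$* is a 1-HOD-GNN in the sense of [7]. It applies a 2-IGN to $D$ and a pointwise map to $D^{\rm out}$, concatenates the results with $h^{(T)}$, and runs a downstream MPNN. A 2-IGN [16] is built from pointwise maps, transposition, diagonal extraction, summation over an index, and broadcasting to rows, columns or the diagonal.

We allow arbitrary pointwise maps in the encoders and the downstream network. The lower bounds allow any smooth $\varphi_t,\psi$, and also ReLU networks with any fixed convention at the kink. The upper bounds for derivatives use polynomial $\varphi_t$.

**Subgraph GNNs.** A node-marking network runs (1) once for each $u$, with the indicator of $u$ appended to the features, and pools the results.

**Precision and expressivity.** Aamand et al. [1] simulate color refinement with logarithmic-size messages. Bianchi [4] bounds the conditioning and cancellation of particular representations of graph filters. Jin et al. [11] give weighted graphs whose spectra differ although their spectral moments are exponentially close in relative terms. Lichter and Vinall-Smeeth [13] bound the size of separating patterns when counts are exact. These results do not bound the precision needed by a network that is free to choose its own filters and nonlinearities.

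**Tools.** We use the twists and parity gadgets of Cai, Fürer and Immerman [6], signed double covers [5], and one-way gadgets in the spirit of Grohe [9] and Berkholz et al. [2]. Confinement by destructive interference is known in physics as Aharonov–Bohm caging [19]. Approximating rotations by products of integer quaternions is due to Lubotzky, Phillips and Sarnak [14]. The upper bounds adapt the dimension argument for tree automata [18] and von Neumann's signal restoration [20].

## 3 Method

### 3.1 Motivation

Small derivatives are harmless in floating-point arithmetic, because errors are relative. Even a small signal riding on a large one is often harmless, because a network can filter out the large one first. A lower bound therefore needs a small signal that no available filter can isolate.

We let the signal travel along four lanes that color refinement cannot tell apart. Each step applies a scaled rotation, so walking backward and forward only rescales the signal. The network cannot change its direction without raising the derivative order. We choose the rotations so that the signal arrives almost orthogonal to the only exit.

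### 3.2 Derivatives with $p$ bits

Let $R=\mathbb R[\varepsilon]/(\varepsilon^{m+1})$, and call its elements *jets*. Adding $\varepsilon$ to $X_{u,j}$ and evaluating (1) over $R$ yields the derivatives, divided by $\alpha!$. Here $\varphi_t$ acts through its Taylor polynomial at the forward value. This restates Algorithm 1 of [7].

**Definition 3.1.** In a *$p$-bit run*, every non-constant coefficient of every summand of every neighbor sum of the base MPNN is multiplied by its own factor in $[1-2^{-p},1+2^{-p}]$. All other computations are exact. A model *separates $G$ and $H$ with $p$ bits* if no $p$-bit run on $G$ has the same output as a $p$-bit run on $H$.

This is the usual worst-case relative error model [10], applied only to derivative messages. For a node-marking network, we instead perturb the messages of the marked MPNN themselves.

Fix a degree bound $\Delta$. A pair of graphs is *admissible* if both are connected, have maximum degree at most $\Delta$, and have the same number of nodes. Let $p^*(n,m)$ be the least $p$ with the following property: every admissible pair with at most $n$ nodes that some exact order-$m$ model separates is separated with $p$ bits by some order-$m$ model.

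### 3.3 The graphs

Our graphs consist of *blocks* $Y\times\{\pm1\}^d$, where $Y$ is a set of *lanes*. The block partition is equitable: the number of neighbors that a node has in a given block depends only on its own block. Features are constant on blocks. The map $\iota$ that negates all signs is an automorphism.

A *pair* is a copy of $\{\pm1\}$. *Matching* two pairs joins their nodes of equal sign. A *joint* is a block consisting of one pair.

**Fibers.** Identify $\mathbb R^4$ with the quaternions, and put $\omega=1+\mathbf i+\mathbf j+\mathbf k$. For $\pi\ne0$ with coordinates in $\{0,\pm1\}$, let $M_\pi$ be the matrix of left multiplication by $\pi$. It has $|\pi|^2$ nonzero entries in each row and column, and $M_\pi^\top M_\pi=|\pi|^2I$.

The *fiber* of $\pi_1,\dots,\pi_L$ has blocks $B_0,\dots,B_L$, each a copy of $\{0,1,2,3\}\times\{\pm1\}$. Whenever $\tau=(M_{\pi_l})_{y'y}\ne0$, join $(y,\sigma)\in B_{l-1}$ to $(y',\tau\sigma)\in B_l$. Neighbor summation then sends the function $\sigma a_y$ on $B_{l-1}$ to $\sigma(\pi_la)_y$ on $B_l$. A joint is *attached* to an end block by matching it with each lane.

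**Lemma 3.2.** Let $L$ and $x_0$ be odd, with $0<x_0<3^{L/2}$. There are integers $x_1,x_2,x_3\ge0$, not all zero, such that
$$q=x_0+x_1\mathbf i+x_2\mathbf j+x_3\mathbf k=\pi_L\cdots\pi_1,$$
where each $\pi_l$ has coordinates in $\{0,\pm1\}$ and $|\pi_l|^2=3$.

**Gates.** A *gate* has three *port* pairs and a *cube* $\{\pm1\}^3$. Each port is matched with an input pair. The cube node $s$ is joined to node $s_i$ of port $i$, and to node $s_1s_2s_3$ of an output pair. A *valve from $J$ to $J'$* is a gate whose three inputs are all $J$ and whose output is $J'$.

**Rings.** A *ring* $G$ is a cyclic sequence $J_0,S_0,\dots,J_{N-1},S_{N-1}$ of joints and segments. Edges leave the segment $S_k$ only toward $J_k$ and $J_{k+1}$. *Cut $k$* consists of the edges between $J_k$ and $S_k$. *Twisting* this cut exchanges the two nodes of $J_k$ as endpoints of these edges. Throughout, $H$ is $G$ with cut $0$ twisted.

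Both lower bounds use such a pair $G,H$. One ring consists of fibers alone. The other combines a fiber with gates that raise its amplitudes to a high power.

## 4 Theoretical Analysis

We now state the results. All proofs are in Appendix A. Constants may depend on $\Delta$.

**Precision at a given order.** Our main result determines $p^*$ over an exponential range of orders.

**Theorem 4.1.** Fix $\Delta\ge11$. There are $c,C>0$ such that, for all sufficiently large $n$ and all $1\le m\le2^{cn}$,
$$c\,mn\ \le\ p^*(n,m)\ \le\ C\,mn.$$

At the top of this range, derivative messages need exponentially many accurate bits.

**Trading precision for order.** One might hope to recover first-order power cheaply by allowing a higher order. The next theorem limits this possibility.

**Theorem 4.2.** For all integers $p,m\ge1$, there are two connected graphs with constant features, maximum degree $8$, and $(2\lfloor\log m\rfloor+3)(16p+18)$ nodes each, with the following properties. Summed RWSE separates them, and so does an exact first-order model. No order-$m$ model separates them with $p$ bits.

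Thus the RWSE guarantee of [7] can hold with $p$ bits on all graphs with at most $n$ nodes only if $p\log(2m)=\Omega(n)$. For $m=1$ and $p=53$, the proof gives graphs with 1,686 nodes.

**Restoring the signal.** For $m=1$, Theorem 4.1 shows that the trade-off is tight. At $p=\Theta(\log n)$, the next theorem shows that the bound on $\log m$ is tight up to a logarithmic factor.

**Theorem 4.3.** Fix $\Delta$. There is $C>0$ such that every admissible $n$-node pair separated by an exact model of any order is separated with $O(\log n)$ bits by a model of order at most $2^{Cn}$.

Marking restores its signal at no such cost.

**Proposition 4.4.** If $p>\log(2\Delta)$, a marked MPNN can compute any given number of rounds of marked color refinement exactly in every $p$-bit run, on any finite set of graphs of maximum degree at most $\Delta$. The lower-bound pairs of Theorems 4.1 and 4.2 are separated by node-marking networks with five bits.

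## 5 Conclusion

Finite and infinitesimal perturbations have closely related exact power, but very different numerical requirements. Under worst-case message errors on bounded-degree graphs, marking needs constant precision. Order-$m$ derivatives need $\Theta(mn)$ bits for every $m\le2^{cn}$. The obstruction is cancellation, and neither depth nor width removes it.

**Limitations and Future Work.** Our lower bounds concern correctness under all admissible errors. They do not cover models that exploit a particular rounding rule, or that use random errors as node identifiers. The hard pair in Theorem 4.1 depends on $m$, and we do not claim that it remains hard at larger orders. Derivatives in several nodes, non-additive aggregation, and the middle of the trade-off in Theorem 4.2 remain open.

## A Extended Theoretical Analysis

### A.1 Definitions

**Colors.** Given two graphs with at most $n$ nodes each, the *color* of a node is its stable color in their disjoint union, starting from the features.

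The *marked color* $\chi_t(v,u)$ is obtained by $t$ refinement rounds from $(X_v,\deg v,[v=u])$. Refinement on a union of two marked graphs stabilizes within $2n$ rounds, so $\chi_{2n}$ determines every $\chi_t$. By induction on layers, it therefore determines $h_v^{(T)}$ and the exact entry $D[v,u]$ of any base MPNN.

**Terms.** The symbol $e$ is a term of order $1$, with value $e(v,u)=[v=u]$. If $f$ is a term, then $Af$ and $\Pi_cf$ are terms of the same order. Here $A$ sums over the neighbors of $v$, and $\Pi_c$ multiplies by the indicator that $v$ has color $c$. The pointwise product of two terms is a term, and orders add.

The *length* of a term is its number of occurrences of $A$. Its values are nonnegative integers, at most $\Delta^{\rm length}$.

**Static runs.** In a ring, give each directed edge a weight depending only on the $\iota$-orbits of its endpoints. Only edges directed into joints may have weight different from $1$. The *static run* uses these weights as error factors for all sources, layers, channels and orders. The same weights define a static run on every twist of the ring.

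A function is *even* at $v$ if it has equal values at $v$ and $\iota v$. Cut $k$ is *silent for $u$* if, throughout the static run on $G$ with source $u$, the two nodes of $J_k$ hold equal jets and receive equal totals from $S_k$.

### A.2 Auxiliary lemmas

**Proof of Lemma 3.2.** The positive integer $3^L-x_0^2$ is $2$ modulo $8$. Legendre's theorem [8] says that every positive integer not of the form $4^a(8b+7)$ is a sum of three squares. This gives $q$ with $|q|^2=3^L$.

The factorization is classical [15], and we include the argument. The case $L=1$ is immediate. For $L>1$, reduce the coordinates of $q$ modulo $3$ to $\{0,\pm1\}$, obtaining $\pi$. If $\pi\ne0$, then $|\pi|^2\le4$ is divisible by $3$, so $\pi\bar\pi=3$. Hence $q=\pi+3z=\pi(1+\bar\pi z)$ with $z$ integral. If $\pi=0$, then $q=3z$ is left-divisible by $1+\mathbf i+\mathbf j$. In both cases, induct on $L$. ∎

Two rows of such an $M_\pi$ are orthogonal and have overlapping supports. They therefore give a path of length four from some node $v$ to $\iota v$. The rings below have connected quotients by $\iota$, so they and their twists are connected.

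**Lemma A.1 (Terms).** Fix two graphs.

(a) For any base MPNN, each exact derivative of order $\alpha$ is a linear combination of order-$\alpha$ terms, with the same coefficients on both graphs.

(b) For any finite set of terms of order at most $m$, some base MPNN has their values among its jet coefficients. In a $p$-bit run, a term of length $\lambda$ is multiplied by a factor between $(1-2^{-p})^\lambda$ and $(1+2^{-p})^\lambda$.

*Proof.* (a) Induct on layers. Aggregation applies $A$. The Taylor polynomial of an update depends only on the node's color, so it is expressed by products and the masks $\Pi_c$.

(b) Only the Taylor polynomials of $\varphi_t$ at finitely many forward values matter. By Hermite interpolation, a polynomial $\varphi_t$ can realize any choice of them.

Run color refinement in one-hot channels with constant Taylor polynomials. Give each subterm its own channel, with forward value zero. The first layer stores the increment of $X_{v,1}$, which is $\varepsilon e$. Once colors are stable, build each subterm by taking an aggregated channel, masking a channel, or multiplying two channels. Finished channels are copied from the node's own state.

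The channel of an order-$\alpha$ term $f$ then holds $\varepsilon^\alpha f$. All summands are nonnegative, so the error bound follows by induction on the term. ∎

**Lemma A.2 (Decoding).** Let an exact model $\Phi$ separate $G,H$, and let $D'$ be the tensor of an order-$m$ base MPNN. Suppose that one function recovers $\Phi$'s entry $D[v,u]$ from $D'[v,u]$ in every $p$-bit run on either graph, and also recovers $h_u^{(T)}$ when $v=u$. Then an order-$m$ model separates $G,H$ with $p$ bits.

*Proof.* Let the new 2-IGN first decode pointwise. The entry $D^{\rm out}[u]$ is a function of $\sum_vD[v,u]$ and $\sum_vh_v^{(T)}$. Hence the 2-IGN can compute the entire input of $\Phi$'s downstream network. Run that network, ignoring all other inputs. ∎

**Lemma A.3 (Confinement).** Fix a static run. For every block $B$, let $\mathcal A_B$ be an $R$-algebra of functions $B\to R$ that contains the constants. Suppose that weighted neighbor summation from $B$ to $B'$ maps $\mathcal A_B$ into $\mathcal A_{B'}$, for all $B,B'$. Suppose also that the algebra of the source's block contains $\varepsilon[\,\cdot=u]$. Then every channel, at every layer, restricts on $B$ to an element of $\mathcal A_B$.

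*Proof.* By equitability, forward values are constant on blocks. Subtracting them, aggregating with weights, and adding back the exact forward sums preserves the algebras. An update is a polynomial in the increments whose coefficients are constant on each block, so it preserves them too. ∎

**Lemma A.4 (Valves).** Let $U$ be an $\iota$-invariant set of nodes. Suppose that every edge leaving $U$ joins a port to the cube of a gate whose three ports lie in $U$ and whose cube lies outside $U$. If the source is outside $U$ and these cubes, then all states of a static run are even on $U$.

*Proof.* We show by induction that states are even on $U$, and that on each of these cubes they depend only on $s_1s_2s_3$. Both statements hold initially.

A cube node receives a total independent of $s$ from its ports, and one message determined by $s_1s_2s_3$. Each port node has two cube neighbors with each value of the product, so both nodes of a port receive the same total from the cube. Messages within $U$ respect $\iota$. ∎

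**Lemma A.5 (Hiding the twist).** Consider a static run on a ring $G$. Suppose that each node $u$ has a silent cut $k(u)=k(\iota u)$. Suppose also that, whenever $k(u)\ne k(v)$ and these two cuts separate $u$ from $v$,
$$D_G[v,u]=D_G[\iota v,u]\quad\text{or}\quad D_G[u,v]=D_G[\iota u,v].\tag{2}$$
Then the static runs on $G$ and $H$ have the same output.

*Proof.* Both tensors are $\iota$-invariant, meaning that $D[\iota v,\iota u]=D[v,u]$.

Let $G_k$ be $G$ with cut $k$ twisted. If cut $k$ is silent for $u$, induction on layers shows that the runs with source $u$ on $G$ and $G_k$ coincide. Put $Z_k=S_0\cup J_1\cup\dots\cup S_{k-1}\cup J_k$, with $Z_0=\emptyset$. Applying $\iota$ on $Z_k$ is an isomorphism from $H=G_0$ to $G_k$. Therefore
$$D_H[v,u]=D_G[\gamma_{k(u)}(v,u)\,v,\ u],$$
where $\gamma_k(v,u)$ is $\iota$ if exactly one of $u,v$ lies in $Z_k$, and is the identity otherwise.

The maps $\gamma_{k(u)}(v,u)$ and $\gamma_{k(v)}(v,u)$ differ only if the two cuts separate $u$ from $v$. In that case, (2) makes the choice irrelevant for one of the two entries. We can thus choose a symmetric function $\gamma$ of the two orbits, with $\gamma(u,u)={\rm id}$, such that
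$$D_H[v,u]=D_G[\gamma(v,u)\,v,\ u]\quad\text{for all }u,v.\tag{3}$$

For $\iota$-invariant tensors, relation (3) is preserved by pointwise maps. It is preserved by transposition because $\gamma$ is symmetric. Diagonals, row sums and column sums of related tensors are equal even node functions. Broadcasting such a function gives related tensors again. Hence the 2-IGN returns the same even node features on both graphs.

Even functions have the same neighbor sums in $G$ and $H$. So $h^{(T)}$ agrees on the two graphs, and then $D^{\rm out}$ and the downstream computation agree as well. ∎

### A.3 Proofs

#### Theorem 4.1: upper bound

Take two graph–source pairs from the given admissible pair. Evaluate terms on their disjoint union, with $e$ the indicator of the two sources. The values lie in a space of dimension at most $2n$. Let $E_\alpha$ be the span of the order-$\alpha$ terms.

The space $E_1$ is the closure of $\operatorname{span}(e)$ under $A$ and the masks. For $\alpha>1$, $E_\alpha$ is the closure of the span of the products $E_i\cdot E_{\alpha-i}$ with $0<i<\alpha$. Each closure takes at most $2n$ rounds, since the dimension grows until it stabilizes. By induction, $E_\alpha$ is spanned by terms of length at most $2n(2\alpha-1)$.

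Put $\lambda=4mn$. Two entries that agree on all terms of order at most $m$ and length at most $\lambda$ therefore agree on all terms of order at most $m$. By Lemma A.1(a), these short terms determine $D[v,u]$. On the diagonal, the terms $\Pi_ce$ determine $h_u^{(T)}$.

The short terms define finitely many functions, which we compute by Lemma A.1(b). If $p>\lambda\log\Delta+\log(4\lambda)$, every absolute error is at most $2\lambda2^{-p}\Delta^\lambda<1/2$. Rounding recovers the exact values, and Lemma A.2 applies. ∎

#### Theorem 4.1: lower bound

For $m<9$, the bound follows from Theorem 4.2, which is proved independently below. Assume $m\ge9$, and let $\mu$ be the odd member of $\{m-1,m\}$. Then $\mu\ge9$ and $\varepsilon^{\mu+2}=0$.

**Step 1: A circuit of weight $\mu$.** Start with an input pair of weight $1$. A port has the weight of its input, and the output of a gate has the sum of the weights of its ports.

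One gate gives weight $3$. From pairs of weights $\rho$ and $\rho+2$, one gate gives any of $3\rho$, $3\rho+2$, $3\rho+4$ and $3\rho+6$. Every odd number above $1$ equals $3\rho$, $3\rho+2$ or $3\rho+4$ for some odd $\rho\ge1$. Keeping two consecutive odd weights at each stage, we reach $\mu$ with $O(\log\mu)$ gates. In the last stage we build only the gate of weight $\mu$. The input pair feeds at most eight ports, and every other pair feeds at most five.

**Step 2: The ring.** Let $L\ge21$ be odd, and let $x_0$ be the largest odd integer below $3^{L/2}$. Take $q=\pi_L\cdots\pi_1$ from Lemma 3.2. Build a segment $F$ between joints $I$ and $K$ as follows.

- Attach $I$ to the start of the fiber of $\bar\omega,\pi_1,\dots,\pi_L$. This fiber carries $\omega$ to $q\bar\omega\omega=4q$.
- Take eight copies of the circuit, indexed by $(y,i)\in\{0,1,2,3\}\times\{1,2\}$. Corresponding pairs or cubes form a block with eight lanes. Match the input of copy $(y,i)$ with lane $y$ of the last fiber block.
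- Match each output with $K$, except that copy $(0,2)$ is joined with opposite signs.

Let $G$ be the ring
$$P,\ \Gamma_1,\ I,\ F,\ K,\ \Gamma_2,\ Q,\ \Gamma_3,\ W,\ \Gamma_4,$$
where $J_0=P$ and the four other segments are valves:
$$\Gamma_1:P\to I,\qquad\Gamma_2:K\to Q,\qquad\Gamma_3:W\to Q,\qquad\Gamma_4:P\to W.$$
The feature of a node is the index of its block. There are $O(L+\log m)$ nodes. The maximum degree is $11$, attained at $K$.

Neighbor summation sends the function $\sigma x_y^\mu$ on the outputs to $\theta\sigma$ on $K$, where
$$\theta=x_0^\mu-x_0^\mu+2(x_1^\mu+x_2^\mu+x_3^\mu)>0.$$
Give weight $1-\theta/x_0^\mu$ to the two edges from copy $(0,1)$ into $K$, and weight $1$ to all others. The weighted sum of this function is then zero.

We have $x_0\ge3^{L/2}/2$ and $x_1^2+x_2^2+x_3^2<4\cdot3^{L/2}$. Since $L\ge21$,
$$\theta/x_0^\mu\le2\,(4\cdot3^{-L/4})^\mu\le2^{-L\mu/4}.\tag{4}$$

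**Step 3: Exact separation.** Colors coincide with blocks. Hence terms can push a function from a block to any adjacent block. At a gate, push three input functions $c_i+b_i\sigma$ to the cube, multiply them, and push the product to the output. The result is $4(c_1c_2c_3+b_1b_2b_3\sigma)$.

Mask $e$ to the cube of $\Gamma_1$, and let the source be a node $s$ of that cube. We build two functions of a node $t$ in the cube of $\Gamma_2$.

First, push to $I$, obtaining $(1+s_1s_2s_3\sigma)/2$. Continue through $F$ to $K$, and then through all three ports of $\Gamma_2$, adding the results. Since $\mu$ is odd, this gives a combination of order-$\mu$ terms with value
$$f=c+b\,s_1s_2s_3\,(t_1+t_2+t_3),$$
where $b$ is a nonzero multiple of $\theta$.

Second, push through all three ports of $\Gamma_1$ to $P$, obtaining $(3+(s_1+s_2+s_3)\sigma)/2$. Pass through the gates $\Gamma_4$ and $\Gamma_3$, and push from $Q$ to the cube of $\Gamma_2$. This gives a combination of order-$9$ terms with value
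$$f'=c'+b'\,(s_1+s_2+s_3)^9\,t_1t_2t_3,\qquad b'\ne0.$$

The constants do not depend on $s$ or $t$. In $H$, the function $f$ is unchanged and $f'-c'$ changes sign. Consider the entries at which both $|f-c|$ and $|f'-c'|$ are maximal, namely those with $s_1=s_2=s_3$ and $t_1=t_2=t_3$. There, $(f-c)/b$ and $(f'-c')/b'$ have equal signs in $G$ and opposite signs in $H$. Both functions vanish on all node pairs outside these two cubes. So the multisets of values of $(f,f')$ differ, and Lemma A.1(b) gives an exact order-$m$ model that separates $G$ and $H$.

**Step 4: Cut 2 is silent for sources in $\Gamma_4\cup P\cup\Gamma_1$.** Assign weights $\rho_1,\dots,\rho_d$ and amplitudes $a\in\mathbb R^Y$ to each block $Y\times\{\pm1\}^d$ of $F$:

- In the fiber, the weight is $1$, and $a$ is the image of $\omega$ in that block.
- In the circuits, use the weights of Step 1, with a cube taking those of its three ports. Put $a_{(y,i)}=x_y$.

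For $S\subseteq\{1,\dots,d\}$, write $\rho(S)=\sum_{i\in S}\rho_i$ and $s^S=\prod_{i\in S}s_i$. Let $\mathcal A_B$ consist of the functions
$$\sum_S\varepsilon^{\rho(S)}\Big(c_S\,a_y^{\rho(S)}+\varepsilon^2g_S(y)\Big)s^S,\qquad c_S\in R,\quad g_S:Y\to R,\tag{5}$$
with the convention $a_y^0=1$.

This set is an algebra. Summands with disjoint $S,S'$ multiply to a summand for $S\cup S'$. If $S$ and $S'$ intersect, then $\rho(S)+\rho(S')\ge\rho(S\triangle S')+2$, so their product is absorbed into $g_{S\triangle S'}$.

On $K$ and on the ports of $\Gamma_2$, use the constant functions. On the cube of $\Gamma_2$, use the functions $c+\varepsilon b\,s_1s_2s_3$ with $b,c\in R$. On every remaining block, use all functions that are constant modulo $\varepsilon$. We check that each link preserves these algebras.

- Fiber links, in either direction, preserve parity in $\sigma$. They send constants to constants and amplitudes to multiples of amplitudes. The same holds between the fiber and the circuit inputs.
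- Matched pairs within a circuit have equal weights and amplitudes.
- Summing from a cube to port $i$ keeps only the summands $S=\emptyset$ and $S=\{i\}$. Summing to the output keeps only $S=\emptyset$ and $S=\{1,2,3\}$. The reverse maps produce only these summands. This also covers the links of $\Gamma_2$.
- The joint $I$ sends $c+\varepsilon b\sigma$ to every lane. This has the form (5), because $\omega=(1,1,1,1)$.
- The joint $K$ sends constants. It receives constants, because the weights annihilate $\sigma x_y^\mu$ and $\varepsilon^{\mu+2}=0$.
- Every link preserves constancy modulo $\varepsilon$. This covers all remaining cases.

By Lemma A.3, all channels are constant on $K$ and on each port of $\Gamma_2$. So cut 2 is silent.

**Step 5: The remaining sources.** For a source $v$ outside $\Gamma_4\cup P\cup\Gamma_1$, apply Lemma A.4 to the union of $P$ and the ports of $\Gamma_1$ and $\Gamma_4$. It shows that cut 0 is silent.

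It remains to verify (2) when cuts 0 and 2 separate such a $v$ from some $u\in\Gamma_4\cup P\cup\Gamma_1$. There are two cases.

- Suppose $u\in\Gamma_1$ and $v\in\Gamma_2\cup Q\cup\Gamma_3\cup W$. Let $U$ consist of the ports of $\Gamma_4$, the sets $P$, $\Gamma_1$ and $I$, and all of $F$ except its last cubes and their outputs.
- Suppose $u\in\Gamma_4\cup P$ and $v\in I\cup F\cup K$. Let $U$ consist of $P$, $\Gamma_4$, $W$, and the ports of $\Gamma_1$ and $\Gamma_3$.

In both cases, Lemma A.4 with source $v$ gives $D_G[u,v]=D_G[\iota u,v]$.

By Lemma A.5 and (4), no order-$m$ model separates $G,H$ with $\lfloor L\mu/4\rfloor$ bits. If $m\le2^{cn}$ and $c$ is small enough, we can take $L=\Omega(n)$ while using at most $n$ nodes. Hence $p^*(n,m)=\Omega(mn)$. ∎

#### Theorem 4.2

Put $L=2p+1$, $r=\lfloor\log m\rfloor+1$ and $N=2r+1$. Take $q$ from Lemma 3.2 with $x_0=1$. Let $G$ be a ring of $N$ copies of its fiber, each attached to a joint at both ends. It has $N(8L+10)$ nodes and maximum degree $8$.

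**Exact separation.** The ring is a cycle of $\Lambda=N(L+2)$ blocks. View its quotient by $\iota$ as a signed graph. A closed walk in the quotient lifts to two closed walks if its sign product is positive, and to none otherwise.

Among closed walks of length $\Lambda$, the twist changes the sign of exactly those that go once around the ring. For each starting block and direction, their signed count is $\langle\omega,q\omega\rangle^N=4^N$. Hence
$$\operatorname{tr}A_G^\Lambda-\operatorname{tr}A_H^\Lambda=4\Lambda\cdot4^N\ne0.$$
The first derivatives of $A^\Lambda X$ therefore separate the graphs. All these walks have the same product of inverse degrees, so summed RWSE separates them too.

**The errors.** A fiber carries $\omega$ to $a=q\omega$ in one direction, and to $a=\bar q\omega$ in the other. In both cases,
$$\sum_ya_y=4,\qquad\|a\|_1\ge\|a\|_2=2\cdot3^{L/2}.$$
At the receiving end, give the edges from lane $y$ into the joint the weight
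$$w_y=1-4\operatorname{sign}(a_y)/\|a\|_1.$$
Then $\sum_yw_ya_y=0$, and $|w_y-1|\le2\cdot3^{-L/2}\le2^{-p}$. For $p=53$, the last inequality already holds with $L=69$, which gives the count in Section 4.

**Confinement.** Let $u\in S_i\cup J_{i+1}$. Assign level $d$ to $J_{i-d}$ and $J_{i+1+d}$, for $0\le d\le r$. Use the following algebras.

- On the blocks of $S_i$, use all functions that are constant modulo $\varepsilon$.
- On a joint of level $d$, use the functions $c+\varepsilon^{2^d}b\sigma$.
- On a block between levels $d$ and $d+1$, use the functions
$$c+\varepsilon^{2^d}b\,\sigma a_y+\varepsilon^{2^{d+1}}g(y,\sigma),$$
where $a$ is the image of $\omega$ carried from the level-$d$ end.

Here $b,c\in R$ and $g$ is arbitrary. Each of these sets is closed under products. Links incident to $S_i$ preserve constancy modulo $\varepsilon$.

In the other segments, fiber links preserve each of the three summand types. The level-$d$ joint sends the first two types, and receives a constant modulo $\varepsilon^{2^d}$. The level-$(d+1)$ joint sends the first and third types. It receives a constant modulo $\varepsilon^{2^{d+1}}$, because the weights annihilate the second type.

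So Lemma A.3 applies. Since $2^r>m$, the cut $k(u)=i+r+1$ is silent.

Finally, suppose $k(u)\ne k(v)$. After possibly exchanging $u$ and $v$, they have indices $i$ and $i+l$ with $1\le l\le r$. One arc between them crosses only the cuts $i+1,\dots,i+l$. Neither $i+r+1$ nor $i+l+r+1$ is among these modulo $2r+1$. So the two silent cuts do not separate $u$ from $v$, and Lemma A.5 applies. ∎

#### Theorem 4.3

By Lemma A.2, it suffices to recover $\chi_{2n}(v,u)$. As in Lemma A.1(b), we prescribe the Taylor polynomials of the updates. The forward pass stores $X_v$ and $\deg v$, and all other channels have forward value zero. Let $\eta>0$ be a sufficiently small constant depending on $\Delta$.

**Reference signals.** For each order $\alpha$ used below, start a channel at $n\varepsilon^\alpha[v=u]$ and iterate
$$z_v\leftarrow\Big(1-\frac{\deg v}{2\Delta}\Big)z_v+\frac1{2\Delta}\sum_{w\sim v}z_w.$$
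The matrix of this iteration is symmetric, stochastic and positive semidefinite. The second smallest Laplacian eigenvalue of a connected $n$-node graph is at least $1/n^2$ [12], so the spectral gap is at least $1/(2\Delta n^2)$.

After $O(n^2\log n)$ exact steps, every coefficient is within $\eta^2/3$ of $1$. All summands are nonnegative. Hence some $p=O(\log n)$ ensures both that $2^{-p}\le\eta^2$ and that every node holds $r\varepsilon^\alpha$ with $|r-1|\le\eta^2$.

**Refinement.** At stage $t$, keep one channel for each marked color. It holds $z\varepsilon^{\alpha_t}$, where $z$ is within $\eta$ of the indicator of that color. At stage $0$, take $\alpha_0=1$, and mask $\varepsilon e$ and $\varepsilon(r-e)$ by feature and degree.

A new color is specified by an old color and the counts of at most $\Delta$ neighbor colors. No further counts are needed, since the old color fixes the degree. Its indicator is thus the indicator of one point in a grid $\{0,\dots,\Delta\}^d$ with $d\le\Delta+1$.

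Choose a polynomial $g$ that agrees with this indicator on the grid and has zero gradient there. Finitely many such polynomials suffice, all of degree at most some $\kappa=\kappa(\Delta)\ge2$.

Let $\tilde z$ be the vector of coefficients of the relevant own and aggregated channels, and let $r$ be the reference coefficient of order $\alpha_t$. The expression $r^\kappa g(\tilde z/r)$ is a homogeneous polynomial of degree $\kappa$ in $(r,\tilde z)$. Applying it to the channels therefore gives a channel of order $\alpha_{t+1}=\kappa\alpha_t$.

The vector $\tilde z/r$ is within $O(\eta)$ of the correct grid point. Since the gradient of $g$ vanishes there and $r^\kappa=1+O(\eta^2)$, the new error is $O(\eta^2)\le\eta$.

After $2n$ stages the order is $\kappa^{2n}$, and rounding recovers $\chi_{2n}$. ∎

#### Proposition 4.4

Encode marked colors by one-hot vectors. Every coordinate of a neighbor sum is an integer at most $\Delta$, and is received with error at most $\Delta2^{-p}<1/2$. The update rounds these coordinates and outputs the next color exactly. For $\Delta\le11$, five bits suffice.

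In both lower-bound pairs, the multisets of some function of $\chi_{2n}(v,u)$ differ. This function is $(f,f')$ for the ring with gates, and $[v=u](A^\Lambda)_{vu}$ for the ring of fibers. Summing the one-hot marked colors over all $u$ and $v$ therefore separates each pair. ∎
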